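# AN INSTANCE-OPTIMAL SAMPLING DISTRIBUTION FOR GAUSSIAN PROCESS-BASED SEARCH ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process-based search (GPS) samples each solution in proportion to its probability of beating the incumbent, with the aim of balancing exploitation and exploration automatically. We determine how good this balance is on a set of $K$ solutions. We assume independent observations with a bounded moment of order above two, a fixed number of replications per visit, a fixed confidence level, and a positive floor on the acceptance probabilities of unvisited solutions. GPS then has the best possible worst-case budget, of order $K/\varepsilon^2$ for accuracy $\varepsilon$, but it loses a factor $\log K$ on some problems. We remove this loss by applying its acceptance test to strata of similar sample size, with slightly inflated standard errors. For normal noise with a common variance and a unique optimum, the new algorithm selects the optimum within a constant multiple of the budget needed by a procedure that is told all the objective values but not their locations. The constant does not depend on $K$ or on the gaps between the values.

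## 1 INTRODUCTION

A random search algorithm for optimization via simulation (OvS) must divide its budget between solutions that look good and solutions that are poorly known. Sun, Hong, and Hu (2011, 2014) proposed to let a Gaussian process make this decision. Their GPS algorithm computes the probability that each solution beats the incumbent, normalizes these probabilities, and samples by acceptance-rejection. They established global convergence, which uniform sampling also has. Wang et al. (2025) obtained a rate for continuous problems, but it holds for any lower-bounded sampling distribution. These results do not say whether the tradeoff is balanced well, or whether any sampling distribution balances it well on every problem.

For finite problems, ranking and selection provides two standards. The first is the worst case, where a budget linear in $K$ is optimal. It is attained by the knockout tournament of Hong, Jiang, and Zhong (2022) and the greedy procedures of Li, Fan, and Hong (2025).

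The second standard is the individual problem. Let $H$ be the sum of the inverse squared optimality gaps. Simchowitz, Jamieson, and Recht (2017) showed that order $H$ observations are needed even when the values are known up to a permutation. The bounds of Audibert, Bubeck, and Munos (2010), Karnin, Koren, and Somekh (2013), and Jamieson et al. (2014) exceed this by logarithmic or iterated logarithmic factors. So do those of Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) for algorithms that, like random search, keep a current answer without certifying it.

The closest work concerns procedures that stop with a guarantee on all problems. Chen and Li (2016) introduced the *gap entropy* Ent and conjectured that, at a fixed confidence level, the right order is $H(1+\mathrm{Ent})$, up to an additive term $\Delta^{-2}\log\log\Delta^{-1}$ in the smallest gap $\Delta$. Chen, Li, and Qiao (2017) proved the upper bound with this term multiplied by a power of $\log K$. They proved the lower bound for monotone procedures and dyadic gaps. The additive term cannot be dropped (Farrell 1964), so no such procedure has a budget of order $H(1+\mathrm{Ent})$ on every problem. We understand that a proof of the conjecture may have been announced in 2026. We have not seen it, and it may overlap with our Theorem 4. The statement of the conjecture implies neither Theorem 3 nor Theorem 4.

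Our main result is that a small change to the GPS sampler attains the order $H(1+\mathrm{Ent})$ on every problem, with no additive term (Theorem 3). The algorithm never eliminates a solution or restarts, and it is not given the gaps, the budget or the confidence level. For normal noise we prove a matching lower bound, which holds even for procedures designed for one list of values (Theorem 4). To our knowledge, no earlier algorithm has been shown to be within a constant factor of this benchmark on all problems. We also show that the original sampling distribution is optimal in the worst case (Theorem 1) and that its largest loss against the benchmark has order exactly $\log K$ (Theorem 2).

The upper bounds need Assumption 1 and Condition 1 below. Their constants depend on the confidence level and on the ratio of the variance floor to the noise level. The benchmark places the values at random, so it does not measure what can be gained from spatial smoothness.

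Section 2 defines the budget that a search should aim for. Section 3 describes the two sampling distributions, and Section 4 states the results. Proofs are in Section 5 and examples in Section 6.

## 2 DESIRED BUDGET OF A RANDOM SEARCH ALGORITHM

Consider the problem
$$\max_{x\in\Theta} g(x),\qquad g(x)=E[G(x)],\qquad |\Theta|=K\ge2 .$$
Let $g^*$ be the optimal value, fix an optimal solution $x^\circ$, and write $\Delta(x)=g^*-g(x)$.

**Assumption 1** The observations $G_i(x)$, $x\in\Theta$, $i\ge1$, are independent, and $G_i(x)$ is distributed as $G(x)$. There are $\sigma>0$, $p>2$ and $\mu<\infty$ such that $\mathrm{Var}[G(x)]\le\sigma^2$ and $E|G(x)-g(x)|^p\le\mu\sigma^p$ for all $x$.

The algorithms do not use $\sigma$, $p$ or $\mu$.

### 2.1 Mistakes and Levels

At the start of iteration $t$, the *incumbent* $x_t^*$ is a visited solution with the largest sample mean, and $\hat g_t^*$ is that mean. For $0<\varepsilon\le\sigma$, iteration $t$ is a *mistake* if
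$$\Delta(x_t^*)\ge\varepsilon\quad\text{or}\quad|\hat g_t^*-g^*|>\varepsilon .$$
Let $M_\varepsilon$ be the number of mistakes in an infinite run.

A bound on $M_\varepsilon$ gives a bound on the budget. For every $t>2M_\varepsilon$, the median of $\hat g_1^*,\dots,\hat g_t^*$ is within $\varepsilon$ of $g^*$. If the optimum is unique, put $\varepsilon^*=\min\{\sigma,\min_{x\ne x^\circ}\Delta(x)\}$. Then the most frequent incumbent of the first $t$ iterations is $x^\circ$ for every $t>2M_{\varepsilon^*}$.

The *level* $r(x)$ is the smallest integer $r\ge0$ with $\sigma2^{-r/2}\le\max\{\Delta(x),\varepsilon\}$. The largest level is $R=r(x^\circ)$, and $\sigma^2/\varepsilon^2\le2^R<2\sigma^2/\varepsilon^2$. Let $H_r=2^r\,|\{x:r(x)=r\}|$ and $H=\sum_rH_r$. Sums over $r$ include occupied levels only. Define
$$\mathcal H_\varepsilon=\sum_rH_r\log\frac{eH}{H_r},\qquad \mathcal B_\varepsilon=\sum_r(R-r+1)H_r .$$
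Thus $\mathcal H_\varepsilon=H(1+\mathrm{Ent})$, where Ent is the entropy of the proportions $H_r/H$. We use Gibbs' inequality in the form
$$\sum_rH_r\log(H/H_r)\le\sum_rH_r\log(1/\pi_r)\quad\text{if }\pi_r>0\text{ and }\sum_r\pi_r\le1. \tag{1}$$

**Proposition 1** We have $K\le H\le\mathcal H_\varepsilon\le2\mathcal B_\varepsilon$ and $\mathcal B_\varepsilon\le\min\{2K\sigma^2/\varepsilon^2,\ (3+2\log_2K)H\}$.

*Proof.* The first two inequalities are immediate, and the third follows from (1) with $\pi_r=2^{-(R-r+1)}$. A solution of level $R-i$ contributes $(i+1)2^{R-i}\le2^R$ to $\mathcal B_\varepsilon$. If $i>2\log_2K$, it contributes at most $2^{R+1-i/2}\le2H/K$. The other solutions together contribute at most $(1+2\log_2K)H$. ∎

### 2.2 Idea of Stratifying the Sampling Distribution

We first argue informally. Take $\sigma=1$, two contenders whose values differ by $K^{-1/2}$, and $K-2$ poor solutions with gap 1. Each contender needs about $K$ observations and each poor solution needs a few, so a budget of order $K$ should suffice.

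After $n$ observations, a poor solution beats the incumbent with probability about $e^{-n/2}$. Normalization adds up $K$ such probabilities, so the poor solutions absorb almost all the draws until $n$ has order $\log K$.

The remedy is to let solutions with similar sample sizes share one acceptance test. The solutions of level $r$ are then drawn at a *total* rate of about $\exp(-cn2^{-r})$, however many they are. In $T$ iterations they use about $H_r\log(T/H_r)$ observations. This is the allocation that Chen, Li, and Qiao (2017) obtain by explicitly assigning error probabilities proportional to $H_r$. Here it arises without estimating any $H_r$.

## 3 SAMPLING DISTRIBUTIONS

Let $N_t(x)$ be the number of observations at $x$ at the start of iteration $t$. Let $\bar G(x,n)$ and $\hat\sigma^2(x,n)$ be the sample mean and variance of the first $n$ observations, with $\hat\sigma^2(x,1)=0$. For a floor $\sigma_0>0$, put $\tilde\sigma(x,n)=\max\{\hat\sigma(x,n),\sigma_0\}$. Write $\bar\Phi$ for the standard normal tail function.

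### 3.1 The Normalized Distribution

For $\kappa\ge1$, the *acceptance probability* of a visited solution is
$$a_t(x)=2\bar\Phi\left(\frac{\sqrt n\,(\hat g_t^*-\bar G(x,n))}{\kappa\,\tilde\sigma(x,n)}\right),\qquad n=N_t(x).$$
For $\kappa=1$, this is twice the probability of improvement under the Gaussian process of Sun, Hong, and Hu (2011, Proposition 1). Note that $a_t(x_t^*)=1$. For an unvisited solution, $a_t(x)\in[0,1]$ may be any function of the history that satisfies the following condition.

**Condition 1: Condition on unvisited solutions**
There is $a_0\in(0,1]$ such that $a_t(x)\ge a_0$ whenever $N_t(x)=0$ and $\hat g_t^*\le g^*+\sigma$.

**Remark 1** Any surrogate model satisfies Condition 1 once its acceptance probabilities at unvisited solutions are floored at $a_0$. The model need not be correct. For the fast fitted process of Sun, Hong, and Hu (2011) on an integer lattice, it is enough to floor the fitted mean. Indeed, their condition on the correlation function $h$ gives $\lambda^T\Gamma\lambda\ge(\lambda^T\gamma)^2$, so the variance at an unvisited point is at least $(1-h(1))^2$ times the process variance. In that case $a_0$ depends on the distance from the floor to $g^*+\sigma$, but not on $K$.

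The GPS sampling distribution takes $\kappa=1$ and
$$f_t(x)=a_t(x)/Z_t,\qquad Z_t=\sum_{y\in\Theta}a_t(y). \tag{2}$$

### 3.2 The Stratified Distribution

Stratum $-1$ consists of the unvisited solutions. For $j\ge0$, stratum $j$ consists of the solutions with $2^j\le N_t(x)<2^{j+1}$. Fix any $\kappa>1$.

**Generate $x$ by stratified acceptance-rejection**

**Step 1.** Set $j=-1$.

**Step 2.** Draw a new uniform variable $U_j$ on $(0,1)$. If some solution $x$ in stratum $j$ has $a_t(x)\ge U_j$, return one such solution. Otherwise increase $j$ by one and repeat Step 2.

The scan ends at the incumbent's stratum at the latest. The choice among accepted solutions may be uniform, or may follow any rule based on the history.

**Remark 2** On visited solutions, (2) resembles Maillard sampling (Bian and Jun 2022). Pairing the incumbent with a random challenger resembles top-two sampling (Russo 2020). Scanning candidates depth by depth is familiar from Munos (2011).

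## 4 SEARCH ALGORITHMS AND THEIR BUDGETS

Fix integers $s,m\ge1$.

**Search Algorithm for Stochastic Discrete Problems**

**Step 0.** Take $m$ observations at each of $s$ uniformly drawn solutions. Set $t=1$.

**Step 1.** Draw $x_{t,1},\dots,x_{t,s}$ independently from the sampling distribution.

**Step 2.** Take $m$ observations at each of $x_{t,1},\dots,x_{t,s}$ and $x_t^*$. Increase $t$ by one and return to Step 1.

We call this *GPS* when it uses (2), and *stratified GPS* when it uses Section 3.2. Sun, Hong, and Hu (2011) let $m$ increase strictly with $t$. We keep it fixed, since otherwise visiting every solution would already cost order $K^2$ observations.

### 4.1 Budget of GPS

**Theorem 1** Suppose Assumption 1 and Condition 1 hold. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta,p,\mu,\sigma_0/\sigma$ and $a_0$, such that for every $\varepsilon\in(0,\sigma]$ GPS satisfies
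$$\Pr\{M_\varepsilon\le C\mathcal B_\varepsilon\}\ge1-\delta .$$

By Proposition 1, GPS makes $O(K\sigma^2/\varepsilon^2)$ mistakes, with no logarithmic factor. It also makes $O(\mathcal H_\varepsilon\log K)$ mistakes. The factor $\log K$ cannot be reduced.

**Theorem 2** Fix $s,m,\sigma_0$ and $a_0$, and suppose Condition 1 holds. Let the noise be standard normal, and place the $K$ values $0,-K^{-1/2},-1,\dots,-1$ on $\Theta$ uniformly at random. Then $\mathcal H_{\varepsilon^*}\le9K$, but there is $c>0$ such that GPS satisfies
$$\liminf_{K\to\infty}\Pr\{M_{\varepsilon^*}\ge cK\log K\}\ge1/2 .$$

### 4.2 Budget of Stratified GPS

**Theorem 3** Suppose Assumption 1 and Condition 1 hold, and $\kappa>1$. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta,p,\mu,\sigma_0/\sigma,a_0$ and $\kappa$, such that for every $\varepsilon\in(0,\sigma]$ stratified GPS satisfies
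$$\Pr\{M_\varepsilon\le C\mathcal H_\varepsilon\}\ge1-\delta .$$

To define the benchmark, take a list of $K$ values with a unique maximum and let the noise be $N(0,\sigma^2)$. Place the values on $\Theta$ uniformly at random. Consider all sequential procedures that stop and select the optimum with probability at least $3/4$. They may know $\sigma$ and the list, and they need not work for any other list. Let OPT be the infimum of their expected numbers of observations.

**Theorem 4** There is an absolute constant $c>0$ such that $\mathrm{OPT}\ge c\,\mathcal H_{\varepsilon^*}$ for every such list.

Normal noise satisfies Assumption 1 with $p=4$ and $\mu=3$. Theorems 3 and 4 therefore give the following.

**Corollary 1** Let the noise be $N(0,\sigma^2)$, let the optimum be unique, and suppose Condition 1 holds. Let stratified GPS report its most frequent incumbent. For every placement of the values, with probability at least $1-\delta$, the report is correct at all times after $C\cdot\mathrm{OPT}$ observations. The constant $C$ depends only on $\delta,\sigma_0/\sigma,a_0,\kappa,s$ and $m$.

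**Remark 3** If all inferior solutions have gap $\varepsilon\le\sigma$, then $\mathcal H_\varepsilon\ge K\sigma^2/\varepsilon^2$. Hence the worst-case order in Theorem 1 is optimal. Theorems 1 and 3 also imply that $\hat g_t^*\to g^*$ almost surely, since $\varepsilon$ and $\delta$ are arbitrary.

## 5 PROOFS

We rescale so that $\sigma=1$. In Sections 5.1–5.4, $C$ denotes constants with the dependence allowed in the theorem being proved. We generate all observations in advance and let $\mathcal N$ be the $\sigma$-field they generate. The algorithm's own random numbers are independent of $\mathcal N$.

### 5.1 Two Lemmas on the Noise

Let $\xi_1,\xi_2,\dots$ be the centered observations of one solution, with variance $v\le1$. Write $S_n=\sum_{i\le n}\xi_i$, $V_n=\sum_{i\le n}\xi_i^2$, and $\tilde\sigma_n$ for the floored sample standard deviation. Both $S_n/n$ and $V_n/n$ are reverse martingales, and $\tilde\sigma_n^2\le\sigma_0^2+2V_n/n$.

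**Lemma 1** For $r\ge0$ and $L\ge1$ there is an integer $\nu(r,L)\ge2^r$, determined by the $\xi_i$, such that $E\,\nu(r,L)\le C2^rL$ and, for all $n\ge\nu(r,L)$,
$$\frac{|S_n|}{n}\le\frac{2^{-r/2}}4,\qquad \exp\left(-\frac{n2^{-r}}{8\kappa^2\tilde\sigma_n^2}\right)\le e^{-L}\frac{2^r}{n}.$$

*Proof.* The inequalities of Doob and Marcinkiewicz–Zygmund give $\Pr\{\sup_{n\ge l}|S_n|/n>u\}\le Cl^{-p/2}u^{-p}$. Let $\nu'$ be the last index that violates the first inequality, or 0 if there is none. Then
$$E\nu'\le\sum_{l\ge1}\min\{1,C(2^r/l)^{p/2}\}\le C2^r .$$

Let $\Lambda=1+8\kappa^2\sup_n\tilde\sigma_n^2$. Doob's inequality gives $E\Lambda^{p/2}\le C$. With $u=n2^{-r}$, the second inequality holds if $u/\Lambda\ge L+\log u$. Since $\log u\le u/(2\Lambda)+\log(2\Lambda)$, it suffices that $u\ge2\Lambda(L+\log2\Lambda)$. Take $\nu=\nu'+\lceil2^{r+1}\Lambda(L+\log2\Lambda)\rceil$. ∎

The next lemma shows that the studentized error has nearly Gaussian tails, even under heavy-tailed noise. It combines an inequality of Delyon (2009) with the method of mixtures (de la Peña, Klass, and Lai 2004). Put
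$$b_j=\max_{2^j\le n<2^{j+1}}\frac{|S_n|}{\sqrt n\,\tilde\sigma_n}.$$

**Lemma 2** Let $\alpha,\delta\in(0,1)$. There is an event $\mathcal E_0$, determined by the $\xi_i$, with probability at least $1-\delta/4$, on which $\sup_n\tilde\sigma_n\le C$, and such that $E[e^{\alpha b_j^2/2};\mathcal E_0]\le C$ for all $j\ge0$. Here $C$ also depends on $\alpha$.

*Proof.* Choose $\eta>0$ with $\alpha(1+3\eta)<1$. Let $\mathcal E_0$ be the event that $\sup_nV_n/n\le C_0$ and
$$(S_n/n)^2\le\eta\sigma_0^2,\qquad|V_n/n-v|\le\eta\sigma_0^2\qquad\text{for all }n\ge n_0 .$$
The von Bahr–Esseen inequality with $q=\min\{p/2,2\}$ gives $E|V_n/n-v|\le Cn^{1/q-1}$. By the maximal inequality, constants $C_0$ and $n_0$ can therefore be chosen so that $\Pr(\mathcal E_0)\ge1-\delta/4$. The bound on $\tilde\sigma_n$ follows.

For all real $z$ we have $e^{z-z^2/6}\le1+z+z^2/3$. Indeed, the logarithm of the right side divided by the left side vanishes at 0 and has derivative $z^3/(9+9z+3z^2)$. Hence, with $W_n=(V_n+2nv)/3$, the sequence $\exp(\lambda S_n-\lambda^2W_n/2)$ is a supermartingale for every real $\lambda$. Averaging over $\lambda\sim N(0,1/y)$, where $y=\eta\sigma_0^22^j$, shows that
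$$Q_n=\sqrt{\frac{y}{y+W_n}}\exp\left(\frac{S_n^2}{2(y+W_n)}\right)$$
is a supermartingale with $Q_0=1$. So $Q^*=\sup_{n\ge0}Q_n$ satisfies $\Pr\{Q^*\ge u\}\le1/u$.

Suppose $\mathcal E_0$ holds and $2^j\le n<2^{j+1}$. If $n\ge n_0$, then $V_n/n\le(1+\eta)\tilde\sigma_n^2$ and $v\le(1+2\eta)\tilde\sigma_n^2$. It follows that $y+W_n\le(1+3\eta)n\tilde\sigma_n^2\le Cy$, and so
$$\exp\left(\frac{S_n^2}{2n\tilde\sigma_n^2}\right)\le(CQ^*)^{1+3\eta}.$$
If $n<n_0$, the same bound holds because $S_n^2/n\le V_n\le C_0n_0$ and $Q^*\ge1$. Raise the bound to the power $\alpha$ and take expectations. ∎

### 5.2 Reduction to the Progress of the Optimal Solution

From now on $S_n$, $b_j$ and $\mathcal E_0$ refer to $x^\circ$. In Lemma 2 take $\alpha=0.8$ if $\kappa=1$, and $\alpha=(1+\kappa^{-2})/2$ if $\kappa>1$. Let $D=\lceil\log_2(64/\delta)\rceil$ and $J=R+D$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event that $|S_n|/n\le\varepsilon/4$ for all $n\ge2^J$. Doob's inequality gives $\Pr(\mathcal E)\ge1-\delta/2$.

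Call iteration $t$ *inflated* if $\hat g_t^*>g(x_t^*)+2^{-r(x_t^*)/2}/4$, and let $I$ count the inflated iterations. In such an iteration the incumbent $x$ has fewer than $\nu(r(x),1)$ observations, and it then receives more. Lemma 1 gives
$$E\,I\le CH. \tag{3}$$

In any other iteration,
$$\hat g_t^*\le g(x_t^*)+\tfrac14\max\{\Delta(x_t^*),\varepsilon\}\le g^*+\varepsilon/4. \tag{4}$$
If also $\mathcal E$ holds and $N_t(x^\circ)\ge2^J$, then $\hat g_t^*\ge g^*-\varepsilon/4$. Together with (4), this gives $\Delta(x_t^*)<\varepsilon$, so the iteration is not a mistake.

Call an iteration *active* if it is not inflated and $N_t(x^\circ)<2^J$, and let $A$ count the active iterations. We have shown that
$$M_\varepsilon\le I+A\quad\text{on }\mathcal E. \tag{5}$$

The *phase* of an active iteration is the stratum of $x^\circ$, a number between $-1$ and $J-1$. In phase $-1$, (4) and Condition 1 give $a_t(x^\circ)\ge w_{-1}:=a_0$. Now consider an active iteration of phase $j\ge0$, on $\mathcal E$. By (4) and $2^J\varepsilon^2\le2^{D+1}$, there is a constant $C_1$ with
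$$a_t(x^\circ)\ge w_j:=2\bar\Phi\big((b_j+C_1)/\kappa\big). \tag{6}$$

The incumbent's mean is at least that of $x^\circ$, so $\hat g_t^*\ge g^*-C_2b_j2^{-j/2}$ for a constant $C_2$. Let $d_j$ be the smallest integer $d\ge D$ with $2^{d/2}\ge4C_2b_j$. Call $x$ *far* in phase $j$ if $r(x)\le j-d_j$, and *near* otherwise.

A far solution has level $r<R$. Hence $\Delta(x)\ge2^{-r/2}$, and in particular $x\ne x^\circ$. Also $\hat g_t^*\ge g^*-2^{-r/2}/4$. If $x$ has $n\ge\nu(r,L)$ observations, then $\hat g_t^*-\bar G(x,n)\ge2^{-r/2}/2$. Since $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, Lemma 1 gives
$$a_t(x)\le e^{-L}2^r/n. \tag{7}$$

Put $q_j=\sum_r2^{-|j-r|}H_r$, so that $\sum_jq_j\le3H$. For $r>j-d_j$ we have $2^{j-r}\le4^{d_j}2^{-|j-r|}$. Therefore
$$|\{x:x\text{ is near in phase }j\}|\le2^{-j}4^{d_j}q_j. \tag{8}$$

Finally, let $\zeta_j=4^{d_j}/w_j$. We have $4^{d_j}\le C(1+b_j)^4$ and $1/\bar\Phi(z)\le C(1+z)e^{z^2/2}$. Hence $\zeta_j\le Ce^{\beta b_j^2/2}$ for any fixed $\beta>\kappa^{-2}$. Taking $\beta=1.2$ when $\kappa=1$, and $\beta=\alpha$ when $\kappa>1$, Lemma 2 yields
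$$E[\zeta_j^{2/3};\mathcal E]\le C\ \text{ if }\kappa=1,\qquad E[\zeta_j;\mathcal E]\le C\ \text{ if }\kappa>1. \tag{9}$$

### 5.3 Proof of Theorem 1

Work on $\mathcal E$. Let $\tau_j$ be the conditional expectation, given $\mathcal N$, of the sum of $1/Z_t$ over the active iterations of phase $j$. The first draw $x_{t,1}$ equals $x^\circ$ at most $2^j$ times in phase $j\ge0$, and at most once in phase $-1$. By (2) and (6),
$$\tau_j\le2^j/w_j\quad(j\ge0),\qquad\tau_{-1}\le1/a_0 .$$
Since $Z_t\le K$, the conditional expected number of active iterations of phase $-1$ is at most $K/a_0$.

Set $\nu(x)=\nu(r(x),R-r(x)+1)$. In each remaining active iteration, the first draw $x$ is of at least one of the following types.

i. *$N_t(x)<\nu(x)$.* There are at most $\sum_x\nu(x)$ such iterations, and this sum has mean at most $C\mathcal B_\varepsilon$.

ii. *$x$ is near.* By (8), the conditional expected number in phase $j$ is at most $2^{-j}4^{d_j}q_j\tau_j\le q_j\zeta_j$.

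iii. *$x$ is far and $N_t(x)\ge\nu(x)$.* By (7), $a_t(x)\le2^{r(x)-R}$, so these solutions have total acceptance probability at most $2^{-R}H$. The conditional expected number in phase $j$ is at most $2^{j-R}H\zeta_j$.

The last two types therefore have conditional expected number at most $X=\sum_{j=0}^{J-1}u_j\zeta_j$, where $u_j=q_j+2^{j-R}H$. We have
$$\sum_{j<J}(J-j)2^{-|j-r|}\le3(J-r)+4,\qquad\sum_{j<J}(J-j)2^{j-R}\le2^{D+1},$$
so $\sum_j(J-j)u_j\le C\mathcal B_\varepsilon$. By subadditivity of $z^{2/3}$, (9) and Hölder's inequality,
$$E[X^{2/3};\mathcal E]\le C\sum_ju_j^{2/3}\le C\Big(\sum_j(J-j)u_j\Big)^{2/3}\Big(\sum_j(J-j)^{-2}\Big)^{1/3}\le C\mathcal B_\varepsilon^{2/3}.$$
Apply Markov's inequality to $X^{2/3}$, and then again conditionally on $\mathcal N$. The probability that $\mathcal E$ holds and more than $\theta^2\mathcal B_\varepsilon$ iterations are of these two types is at most $C\theta^{-2/3}+\theta^{-1}$. Markov's inequality also bounds type i, phase $-1$ and, by (3), the count $I$. The theorem follows from (5). ∎

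### 5.4 Proof of Theorem 3

For $\theta\ge1$ let $T=\lceil\theta\mathcal H_\varepsilon\rceil$, and let $A_T$ count the active iterations among the first $T$. Set $L_r=\log(eT/H_r)\ge1$ and $\nu(x)=\nu(r(x),L_{r(x)})$.

Work on $\mathcal E$. Consider an active iteration $t\le T$ of phase $j$, and let $i$ be the stratum of its first draw $x$. Charge this iteration
$$1\ \text{ if }i<j,\qquad1/w_j\ \text{ if }i=j,\qquad0\ \text{ if }i>j .$$
If the scan reaches stratum $j$, it stops there with probability at least $a_t(x^\circ)\ge w_j$. So the expected charge, given $\mathcal N$ and the past, is at least 1. Hence $E[A_T\mid\mathcal N]$ is at most the conditional expectation of the total charge.

A charge with $i\le j$ is bounded by both $1/w_i$ and $1/w_j$. We divide these charges into four groups.

i. *$i=-1$.* There are at most $K$ such draws, with total charge at most $K/a_0$.

ii. *$i\ge0$ and $x$ is near.* A solution is drawn from strata $0,\dots,j$ at most $2^{j+1}$ times. By (8), the total charge in phase $j$ is at most $2q_j\zeta_j$.

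iii. *$i\ge0$, $x$ is far and $N_t(x)<\nu(x)$.* Let $P_i$ be the number of pairs $(y,n)$ with $y\ne x^\circ$ and $2^i\le n<\min\{2^{i+1},\nu(y)\}$. Over all phases, the total charge from stratum $i$ is at most $P_i\zeta_i$.

iv. *$i\ge0$, $x$ is far and $N_t(x)\ge\nu(x)$.* With $r=r(x)$, we have $2^r\le N_t(x)<2^{i+1}$, so $r\le i$. By (7),
$$a_t(x)\le2^{r-i}H_r/T\le q_i/T .$$
Such a draw requires $U_i\le q_i/T$, whatever the size of the stratum. Over $T$ iterations, the conditional expected charge from stratum $i$ is at most $q_i\zeta_i$.

The variables $P_i$ depend only on solutions other than $x^\circ$, so they are independent of $\mathcal E$ and the $\zeta_j$. By Lemma 1, $\sum_iEP_i\le C\sum_rH_rL_r$. Using (9), we obtain
$$E[A_T;\mathcal E]\le C\sum_rH_rL_r=C\big(\mathcal H_\varepsilon+H\log(T/H)\big)\le C(1+\log\theta)\mathcal H_\varepsilon .$$
The last step uses $T\le2\theta\mathcal H_\varepsilon$ and $H\log(\mathcal H_\varepsilon/H)\le\mathcal H_\varepsilon$.

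By (3) and Markov's inequality, the probability that $\mathcal E$ holds and $I+A_T\ge T$ is at most $C(1+\log\theta)/\theta$. Choose $\theta$ to make this at most $\delta/2$.

If $I+A_T<T$, then one of the first $T$ iterations is neither inflated nor active. At that iteration $x^\circ$ has at least $2^J$ observations, so no later iteration is active and $A=A_T$. By (5), $M_\varepsilon<T$ with probability at least $1-\delta$. ∎

### 5.5 Proof of Theorem 4

Fix an admissible procedure with finite expected budget $\bar T$. Attach the names of the solutions to the entries of the list rather than to the locations. Because the placement is uniform, the procedure is then *equivariant*: for any vector of means, permuting the means permutes the law of its actions in the same way. Let $T_y$ be its total number of observations at $y$.

**Step 1: every inferior solution must be sampled.** We show that
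$$\Pr\{T_y\ge2^{r(y)-6}\}\ge1/8\qquad\text{for }y\ne x^\circ . \tag{10}$$
This is the swapping argument of Simchowitz, Jamieson, and Recht (2017). Let $n=\lfloor1/(32\Delta(y)^2)\rfloor$, so that $n+1\ge2^{r(y)-6}$. Let $F$ be the event that the procedure requests observation $n+1$ of $x^\circ$ before that of $y$, or requests neither and selects $x^\circ$. Define $F'$ with the two solutions interchanged.

These events depend on the two solutions only through their first $n$ observations. Swapping the two means changes the law of those observations by a Kullback–Leibler divergence $n\Delta(y)^2\le1/32$. Pinsker's inequality and equivariance give $\Pr(F)\le\Pr(F')+1/8$. With $z=\Pr\{T_y>n\}$, we have $\Pr(F)\ge3/4-z$ and $\Pr(F')\le z+1/4$. Thus $z\ge3/16$, which proves (10).

For $\varepsilon=\varepsilon^*$, the optimum shares its level with the second best solution. So at least half of each occupied level is inferior. Let $y_r$ minimize $ET_y$ among the inferior solutions of level $r$, and put $\beta_r=2^{-r}ET_{y_r}$. By (10), $\beta_r\ge2^{-9}$, and
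$$\bar T\ge\tfrac12\sum_rH_r\beta_r\ge2^{-10}H. \tag{11}$$

**Step 2: few levels are cheap.** If many $\beta_r$ were small, the sample sizes would sort the $y_r$ by level. We show that the observations carry too little information for this.

For an integer $u\ge1$, let $\mathcal S$ be the set of occupied levels $r\ge1$ with $\beta_r\le u$. Suppose $\ell=|\mathcal S|\ge1$. Let $X$ be the number of $r\in\mathcal S$ with
$$T_{y_r}\in I_r:=[2^{r-6},\,2^{r+4}u].$$
By (10) and Markov's inequality, $EX\ge\ell/16$. Any number lies in at most $\chi=11+\log_2u$ of the intervals $I_r$.

Let $Q$ be the law of the run when the means of all $y_r$, $r\in\mathcal S$, are raised to $g^*$. The procedure need not be correct, or even stop, under $Q$. An infinite count simply lies in no interval. For $r\ge1$ we have $\Delta(y_r)^2<2^{1-r}$. By the chain rule, the divergence of the original law of the run from $Q$ is
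$$\mathrm{KL}=\sum_{r\in\mathcal S}ET_{y_r}\,\Delta(y_r)^2/2\le\ell u .$$

Under $Q$, the counts $T_{y_r}$, $r\in\mathcal S$, are exchangeable. We may therefore condition on their unordered list and assign them to the levels by a uniform permutation. There are at most $\binom\ell i\chi^i$ ways to choose $i$ counts and match them to distinct intervals containing them. Each matching occurs with probability $(\ell-i)!/\ell!$. Hence $E_Q\binom Xi\le\chi^i/i!$, and
$$E_Q(1+z)^X\le e^{z\chi}\qquad(z\ge0).$$

Now apply the entropy inequality $E\phi\le\mathrm{KL}+\log E_Qe^\phi$ to $\phi=X\log(1+\ell/\chi)$. It gives $(\ell/16)\log(1+\ell/\chi)\le\ell u+\ell$, so
$$\ell\le(11+\log_2u)\,e^{16(u+1)}. \tag{12}$$

**Step 3: the entropy bound.** Group the levels according to $u-1<\beta_r\le u$. By (12), $\sum_re^{-17\beta_r}\le C_*$ for an absolute constant $C_*\ge1$, with level 0 adding at most 1. Use (1) with $\pi_r=e^{-17\beta_r}/C_*$, and then (11):
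$$\mathcal H_{\varepsilon^*}\le(1+\log C_*)H+17\sum_rH_r\beta_r\le\big(2^{10}(1+\log C_*)+34\big)\bar T .$$
This proves the theorem. ∎

### 5.6 Proof of Theorem 2

There are at most two occupied levels and $H\le5K$, so $\mathcal H_{\varepsilon^*}\le5K(1+\log2)\le9K$. Call the two best solutions *contenders*, and let $T=\lfloor2cK\log K\rfloor$. Below, "w.h.p." means with probability tending to one as $K\to\infty$.

**Step 1: the contenders are rarely drawn.** By Doob's inequality, each poor solution has $\inf_n\bar G(x,n)\ge-3$ with probability at least $3/4$. So w.h.p. at least $2K/3$ of them do.

At most $3smT$ observations are taken through iteration $T$. Hence at most $K/3$ solutions receive more than $\bar n=9smT/K$ observations. Whenever $t\le T$ and $\hat g_t^*\le1$, at least $K/3$ solutions therefore have
$$a_t(x)\ge\min\{a_0,\,2\bar\Phi(4\sqrt{\bar n}/\sigma_0)\}\ge K^{-0.1},$$
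provided $c$ is small and $K$ is large. In that case $Z_t\ge K^{0.9}/3$.

Also, w.h.p. both contenders have sample mean at most $1/2$ and sample variance at most 2 at all counts $n\ge\sqrt K$. When $\hat g_t^*>1$, a contender with such a count has $a_t(x)\le1/K$, while $Z_t\ge1$.

In both cases, a draw returns a contender having at least $\sqrt K$ observations with probability at most $6K^{-0.9}$. By Markov's inequality, w.h.p. such draws supply at most $K^{0.15}$ observations through iteration $T$.

**Step 2: resampling the incumbent cannot advance both contenders.** Suppose both have at least $\sqrt K$ observations at the start of some iteration $t\le T$, and take the first such iteration. Number them so that their counts satisfy $n_1\le n_2$. Then $n_1\le\sqrt K+(s+1)m$.

Write their sample means as $g_i+B_i(l)/l$, where each contender's noise is embedded in its own Brownian motion. Define
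$$\underline g_i=\inf_{l\ge n_i}\{g_i+B_i(l)/l\},$$
with the infimum over real $l$. Given the history, the increments of $B_1$ and $B_2$ after $n_1$ and $n_2$ are independent Brownian motions.

Put $b=B_1(n_1)$. The formula for Brownian motion crossing a line gives the conditional probability
$$\Pr\{\underline g_1\le g_1-u\}=e^{-2z},\qquad z=u(b+un_1),\quad u\ge\max\{0,-b/n_1\}.$$
The corresponding density is $2\sqrt{b^2+4n_1z}\,e^{-2z}\le2|b|+2\sqrt{n_1}$. W.h.p. $|b|\le K^{1/4}\log K$. By conditional independence, w.h.p.
$$|\underline g_1-\underline g_2|>K^{-0.3}.$$

Let $i$ be the contender with the smaller infimum. Both infima are at most 0, so $\underline g_i<-K^{-0.3}$. By Doob's inequality, w.h.p. both Brownian motions satisfy $|B(l)|/l\le K^{-0.3}/2$ for all $l\ge K^{0.7}$. Thus $\underline g_i$ is attained at some $l_0\in[n_i,K^{0.7}]$.

Moreover, w.h.p. both Brownian motions oscillate by at most $\log K$ on each interval $[l,l+1]$ with integer $l\le K$. Then $B_i(l)/l$ varies by $O(K^{-0.31}\log K)<K^{-0.3}$ on $[l_0,l_0+K^{0.19}]$. While its count lies in this interval, contender $i$ has a smaller sample mean than the other contender, so it is not the incumbent.

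Contender $i$ enters the interval with overshoot at most $(s+1)m$, and can then advance only through random draws. By Step 1, it cannot cross the interval by iteration $T$. We conclude, including the case where the iteration $t$ does not exist, that w.h.p. one contender has at most $K^{0.8}$ observations after iteration $T$.

**Step 3: the neglected contender is optimal half the time.** Let $F$ be the event that the count of $x^\circ$ exceeds $K^{0.8}$ at a strictly earlier iteration than that of the other contender. Let $F'$ be the reverse event. These events are disjoint, and they depend on the contenders only through their first $\lfloor K^{0.8}\rfloor$ observations.

Swapping the two means changes the law of those observations by a divergence of at most $K^{-0.2}$. As in Section 5.5, $\Pr(F)\le\Pr(F')+o(1)$, so $\Pr(F)\le1/2+o(1)$.

By Step 2, with probability at least $1/2-o(1)$ the optimum has at most $K^{0.8}$ observations after iteration $T$. It has then been the incumbent at most $K^{0.8}$ times, so $M_{\varepsilon^*}\ge T-K^{0.8}\ge cK\log K$. ∎

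## 6 EXAMPLES

Table 1 gives the orders of the three quantities for $\sigma=1$ and $\varepsilon=\varepsilon^*$. The last three rows use $g(x)=-\|x\|^2/L^2$ on $\{-L,\dots,L\}^d$, with $d$ fixed. There the solutions at distance about $\rho$ from the optimum contribute order $L^4\rho^{d-4}$ to $H$, and the entries follow by summing over dyadic $\rho$.

Table 1: Orders of the budgets.

| Problem | $H$ | $\mathcal H_{\varepsilon^*}$ (stratified GPS) | $\mathcal B_{\varepsilon^*}$ (bound for GPS) |
|---|---|---|---|
| All gaps equal to $\Delta\le1$ | $K/\Delta^2$ | $K/\Delta^2$ | $K/\Delta^2$ |
| Problem of Theorem 2 | $K$ | $K$ | $K\log K$ |
| Quadratic, $d\le3$ | $K^{4/d}$ | $K^{4/d}$ | $K^{4/d}$ |
| Quadratic, $d=4$ | $K\log K$ | $K\log K\log\log K$ | $K\log^2K$ |
| Quadratic, $d\ge5$ | $K$ | $K$ | $K\log K$ |

For normal noise and randomly placed values, the $\mathcal H_{\varepsilon^*}$ column is also the order of OPT. The case $d=4$ shows that a budget of order $H$ can be insufficient even when all the values are known in advance.

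## REFERENCES

- Audibert, J.-Y., S. Bubeck, and R. Munos. 2010. "Best arm identification in multi-armed bandits". *Conference on Learning Theory*.
- Bian, J., and K.-S. Jun. 2022. "Maillard sampling: Boltzmann exploration done optimally". *International Conference on Artificial Intelligence and Statistics*.
- Chen, L., and J. Li. 2016. "Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture". *Conference on Learning Theory*.
- Chen, L., J. Li, and M. Qiao. 2017. "Towards instance optimal bounds for best arm identification". *Conference on Learning Theory*.
- de la Peña, V. H., M. J. Klass, and T. L. Lai. 2004. "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws". *Annals of Probability* 32: 1902-1933.
- Delyon, B. 2009. "Exponential inequalities for sums of weakly dependent variables". *Electronic Journal of Probability* 14: 752-779.
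- Farrell, R. H. 1964. "Asymptotic behavior of expected sample size in certain one sided tests". *Annals of Mathematical Statistics* 35: 36-72.
- Hong, L. J., G. Jiang, and Y. Zhong. 2022. "Solving large-scale fixed-budget ranking and selection problems". *INFORMS Journal on Computing* 34: 2930-2949.
- Jamieson, K., M. Malloy, R. Nowak, and S. Bubeck. 2014. "lil' UCB: An optimal exploration algorithm for multi-armed bandits". *Conference on Learning Theory*.
- Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost optimal exploration in multi-armed bandits". *International Conference on Machine Learning*.
- Katz-Samuels, J., and K. Jamieson. 2020. "The true sample complexity of identifying good arms". *International Conference on Artificial Intelligence and Statistics*.
- Li, Z., W. Fan, and L. J. Hong. 2025. "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection". *Management Science* 71. arXiv:2303.02951.
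- Munos, R. 2011. "Optimistic optimization of a deterministic function without the knowledge of its smoothness". *Advances in Neural Information Processing Systems* 24.
- Russo, D. 2020. "Simple Bayesian algorithms for best-arm identification". *Operations Research* 68: 1625-1647.
- Simchowitz, M., K. Jamieson, and B. Recht. 2017. "The simulator: Understanding adaptive sampling in the moderate-confidence regime". *Conference on Learning Theory*.
- Sun, L., L. J. Hong, and Z. Hu. 2011. "Optimization via simulation using Gaussian process-based search". *Proceedings of the 2011 Winter Simulation Conference*.
- Sun, L., L. J. Hong, and Z. Hu. 2014. "Balancing exploitation and exploration in discrete optimization via simulation through a Gaussian process-based search". *Operations Research* 62: 1416-1438.
- Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian process-based random search for continuous optimization via simulation". *Operations Research*. doi:10.1287/opre.2021.0303.
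- Zhao, Y., C. Stephens, C. Szepesvári, and K.-S. Jun. 2023. "Revisiting simple regret: Fast rates for returning a good arm". *International Conference on Machine Learning*.
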